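# Centroidal power diagrams, Wang tiles and non-periodic solutions of optimal location problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that optimal location problems with economies of scale need not crystallize. We work in the plane, with uniform density and squared Euclidean distance, so that the only datum is a concave cost $f$ of the mass of a cell. For every set of Wang tiles that tiles the plane we construct a smooth, positive, increasing, concave cost whose ground states are centroidal power diagrams encoding the tilings. Minimizers in large convex domains are locally close to these diagrams, outside a set whose area is of the order of the perimeter. In particular, there is such a cost for which no periodic configuration is optimal. We also prove that, for piecewise affine concave costs with algebraic coefficients, the existence of an optimal periodic configuration is undecidable. The costs are specially tuned, and we do not claim that the phenomenon is stable under perturbations of $f$.

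## 1 Introduction

In this paper we study the ground states of the energies for which Bourne and Roper [9] developed their generalized Lloyd algorithm. These energies model the location of facilities and the formation of patterns in materials. In the examples of [9] with uniform density, the lowest energy states resemble crystals. We show that within the same class of energies the ground states can be forced to be non-periodic, and can reproduce the tilings of any given set of Wang tiles.

### 1.1 The energy

A *configuration* in $\Omega\subset\mathbb R^2$ consists of finitely many distinct generators $x_i\in\Omega$ and a measurable partition $\{P_i\}$ of $\Omega$. Its energy is

$$E_f=\sum_i\Big\{f(|P_i|)+\int_{P_i}|x-x_i|^2\,dx\Big\}.\tag{1.1}$$

The number of generators is free. For given generators and areas $m_i=|P_i|$, the minimum of the second term is the squared Wasserstein distance between Lebesgue measure on $\Omega$ and $\sum m_i\delta_{x_i}$. It is attained by a *power diagram* [1],

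$$P_i=\{x:|x-x_i|^2-w_i\le|x-x_k|^2-w_k\ \ \forall\,k\}.$$

In [9] the cost $f$ is any twice differentiable concave function with $f(0)\ge0$, other than a linear one. A power diagram is *centroidal* if each $x_i$ is the centroid of $P_i$. It is a fixed point of the generalized Lloyd algorithm if in addition $w_i=-f'(m_i)$.

A configuration in $\mathbb R^2$ is *periodic* if it is invariant under a lattice of rank two and has finitely many generators per period. Let $e(f)$ be the infimum of the energy per unit area over all periodic configurations, with all period lattices.

### 1.2 Main results

Wang tiles are unit squares with coloured sides. Given a finite set $\mathcal W$ of them, a *tiling* is a map $\sigma:\mathbb Z^2\to\mathcal W$ for which adjacent sides match. Let $\Sigma$ be the set of tilings. We say that two point sets are *$\epsilon$-close in a ball* if every point of either set in that ball lies within $\epsilon$ of the other set.

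**Theorem 1.1 (Ground states encode tilings).** *Let $\mathcal W$ be a finite set of Wang tiles with $\Sigma\neq\emptyset$. There exist a $C^\infty$, increasing, concave function $f:[0,\infty)\to(0,\infty)$, an invertible matrix $A$, and centroidal power diagrams $\mathcal P(\sigma)$, $\sigma\in\Sigma$, with the following properties.*

*(i) Each $\mathcal P(\sigma)$ is a fixed point of the generalized Lloyd algorithm, has finitely many cell shapes, and has energy $e(f)$ per unit area. Moreover, $\mathcal P(\sigma)-x=\mathcal P(\sigma')$ if and only if $x=Az$ and $\sigma'=\sigma(\cdot+z)$ for some $z\in\mathbb Z^2$.*

*(ii) A periodic configuration has energy $e(f)$ per unit area if and only if, up to null sets, it is congruent to $\mathcal P(\sigma)$ for a periodic tiling $\sigma$.*

*(iii) Let $\Omega$ be compact and convex with non-empty interior, and let $L\ge1$. The infimum of $E_f$ in $L\Omega$ is $e(f)|L\Omega|+O(L)$. For all $r,\epsilon>0$ there is a constant $C$, independent of $L$, such that the following holds for every configuration in $L\Omega$ with energy within $D$ of the infimum. For all $x\in L\Omega$ outside a set of area $C(L+D)$, its generators are $\epsilon$-close in $B_r(x)$ to those of a congruent copy of some $\mathcal P(\sigma)$.*

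There are tile sets that admit tilings, none of which has a non-zero period [4, 16]. This gives the following.

**Corollary 1.2 (Failure of crystallization).** *There is a $C^\infty$, positive, increasing, concave cost $f$ for which no periodic configuration attains $e(f)$. The diagrams that minimizers in large domains approach, in the sense of Theorem 1.1(iii), have no translational symmetry.*

**Theorem 1.3 (Undecidability).** *Consider the costs $f(m)=\min_{k\le n}(a_k+b_km)$, where the $a_k$ and $b_k$ are positive algebraic numbers. No algorithm decides, from these numbers, whether $e(f)$ is attained by a periodic configuration. No algorithm decides whether $e(f)=11/6$.*

Two is the lowest possible dimension. On the line, for a positive concave cost, equal intervals whose length minimizes $(f(m)+m^3/12)/m$ are optimal.

### 1.3 Earlier work

For constant $f$ the regular honeycomb is optimal, by Fejes Tóth's theorem on sums of moments [12]. Bourne, Peletier and Theil [8] proved the same for $f(m)=\lambda\sqrt m$, and Bourne and Cristoferi [7] for $f(m)=\lambda m^\alpha$ with $\alpha\le0.583$. In three dimensions, with constant cost, the BCC lattice has recently been shown to be locally stable [2, 17].

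Bouchitté, Jimenez and Mahadevan [6, §3.4] gave evidence that other costs favour cells of several sizes. Finding the largest class of costs for which crystallization holds is posed as an open problem in [7, Remark 1.8]. Corollary 1.2 shows that smoothness and concavity do not suffice, even if arbitrarily complicated unit cells are accepted as crystals. Theorem 1.3 shows that, in this wider sense of the word, the class has no algorithmic description.

The idea of turning Wang tiles into interactions with non-periodic ground states goes back to Radin [21]; see also [18] and the survey [5]. Those models are lattice gases in which the matching rules are written into the interaction. Non-periodic ground states are also known for certain oscillating pair potentials [15, 22], and a related question for packings of discs is raised in [13]. In (1.1) the interaction between cells cannot be designed. It is homogeneous, isotropic and fixed, and we may choose only a concave function of one variable.

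### 1.4 Outline of the construction

A minimum of affine functions describes a choice between several types of facility, each with a fixed cost and a marginal cost. We use four ranks of facility. Borrowing from central place theory [11], we call them *cities*, *towns*, *villages* and *hamlets*. The cities form an almost equilateral triangulation, and each triangle contains one town, three villages and three hamlets.

Splitting the ranks into slightly different types allows us to prescribe which triangles have the least energy. Their side lengths then act as the colours of Wang tiles.

There is one serious obstacle. Every triangle tiles the plane periodically by half-turns, so the cities must be of several types and each triangle must recognize the types of its vertices. This is the purpose of the hamlets. A suitable joint change of the villages and hamlets exerts no force on the cities to first order, yet is sensitive to their marginal costs.

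### 1.5 Limitations

Our costs satisfy finitely many exact equations, and we do not know whether the costs in Corollary 1.2 contain an open set. The diagrams $\mathcal P(\sigma)$ are small modulations of one periodic pattern, and the small parameters are not explicit. We make no claim about power laws or about dimension three.

### 1.6 Structure of the paper

In §2 we reduce the problem to a minimization over a single triangle. The four ranks are constructed in §3, and the second derivatives of their energy are studied in §4. The tiles are encoded in §5. Theorems 1.1 and 1.3 are proved in §6.

## 2 Reduction to a single triangle

In this section we bound the energy from below by a sum over the Delaunay triangles of the cities.

### 2.1 Notation

A *catalogue* $\mathcal C$ is a finite set of *types* $(a,b)$, where $a>0$ is the fixed cost and $b$ is the marginal cost. It defines the concave cost $f_{\mathcal C}(m)=\min_{(a,b)\in\mathcal C}(a+bm)$.

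A *typed set* $Z$ is a set of sites $z$ with types $(a_z,b_z)$. Its power diagram has weights $-b_z$, and its *power function* is

$$\Phi_Z(x)=\min_{z\in Z}\big(|x-z|^2+b_z\big).$$

For periodic objects, sums and integrals are taken over one period $\mathbb T$. Put $\mathcal E(Z)=\sum a_z+\int_{\mathbb T}\Phi_Z$.

Given a periodic configuration, assign to each generator a type that attains $f_{\mathcal C}(|P_i|)$. Then

$$E_{f_{\mathcal C}}=\mathcal E(Z)+\sum_i\int_{P_i}\big(|x-x_i|^2+b_i-\Phi_Z(x)\big)\,dx\ \ge\ \mathcal E(Z).\tag{2.1}$$

Conversely, the power diagram of any typed set $Z$ has energy at most $\mathcal E(Z)$.

Let $a_0=5\sqrt3/8$. A catalogue is *$\eta$-admissible* if each of its types is one of the following:

- a *city* type, with $|a-a_0|\le\eta$ and $|b|\le\eta$;
- a *minor* type, with $a\le\eta$ and $|b-1|\le\eta$.

A triangle is *regular* if its side lengths are within $\delta$ of $\sqrt3$. The constants $\delta$ and $\eta$ are fixed in Proposition 2.2.

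Let $Z_T$ consist of cities at the vertices of a regular triangle $T$ and finitely many minor sites in $T$. Its *triangle energy* is

$$W(Z_T)=\frac16\sum_{\text{cities}}a_z+\sum_{\text{minor}}a_z+\int_T\Big(\Phi_{Z_T}-\frac56\Big)\,dx.\tag{2.2}$$

### 2.2 The helper function $F$

We follow Fejes Tóth's method of dissecting cells into right triangles [12]. The truncated cost $\min(|x|^2,1)$ used below also occurs in unbalanced quantization [10], and a triangle-by-triangle lower bound is used for Coulomb energies in [19].

Let $c_0=(a_0-\pi/3)/12$ and

$$\chi(s)=\frac16+\frac12\int_0^s\Big(\min(r,1)-\frac56\Big)dr=\begin{cases}\frac14(s-1)(s-\frac23),&s\le1,\\ \frac1{12}(s-1),&s\ge1.\end{cases}$$

For $h>0$ and $|\psi|<\pi/2$ define

$$F(h,\psi)=c_0+\int_0^\psi\chi(h^2\sec^2t)\,dt.$$

Thus $F-c_0-\psi/6$ is the signed integral of $\min(|x|^2,1)-5/6$ over the right triangle with angle $\psi$ at the origin and adjacent leg $h$.

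**Lemma 2.1 (Properties of $F$).** *If $\psi+\psi'\ge0$, then $F(h,\psi)+F(h,\psi')\ge0$. This sum vanishes at $(h,\psi,\psi')=(\sqrt3/2,\pi/6,\pi/6)$, and is bounded away from zero outside every neighbourhood of that point. In particular, $F(h,\psi)\ge0$ for $\psi\ge0$.*

*Proof.* The sum equals $2c_0$ plus the integral of $\chi(h^2\sec^2t)$ over $J=[-\psi',\psi]$. If $h\ge1$, the integrand is non-negative.

Otherwise write $h=\cos\psi_0$. Let $t_0=0$ if $h^2\ge2/3$, and define $t_0$ by $h^2\sec^2t_0=2/3$ if not. The integrand is negative on the two arcs $t_0<|t|<\psi_0$ and is non-negative almost everywhere else. Each arc has length less than $\pi/4$, since

$$\cos(\psi_0-t_0)\ge\cos\psi_0/\cos t_0\ge\sqrt{2/3}.$$

Also $\chi\ge-1/144$. So if $J$ meets at most one arc, the sum is at least $2c_0-\pi/576$. This is positive, because $2c_0>0.0058$ and $\pi/576<0.0055$.

If $J$ meets both arcs, the integral is at least $2G(\psi_0)$, where

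$$G(\psi_0)=\int_0^{\psi_0}\chi(\cos^2\psi_0\sec^2t)\,dt=\frac{\psi_0}6-\frac{\sin2\psi_0}8+\frac{\sin4\psi_0}{48}.$$

We have $G'=\frac1{12}(2\cos2\psi_0-1)(\cos2\psi_0-1)$. Hence $G$ has its unique minimum $-c_0$ at $\pi/6$.

If the sum tends to zero, then $\psi_0\to\pi/6$. For such $\psi_0$ the integrand is negative for $|t|<\psi_0$ and positive for $|t|>\psi_0$. Therefore $\psi,\psi'\to\pi/6$. ∎

### 2.3 The lower bound

Let $Z$ be a periodic typed set, and take a periodic Delaunay triangulation of its cities. Call a triangle *good* if it is regular and so is every triangle that shares a vertex with it. Call it *bad* otherwise.

Let $n_B$ be the number of bad triangles and let $B$ be their union. If there are no cities, put $B=\mathbb T$ and $n_B=0$. Assign each minor site to one triangle that contains it. Write $Z_T$ for the vertices of $T$ together with the sites assigned to $T$.

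**Proposition 2.2.** *There exist $\delta,\eta,c>0$ such that, for every $\eta$-admissible catalogue and every periodic typed set,*

$$\mathcal E(Z)-\frac56|\mathbb T|\ \ge\ \sum_{T\text{ good}}W(Z_T)+c\,(n_B+|B|)+{\sum}'a_z.\tag{2.3}$$

*The last sum is over the minor sites that are not assigned to good triangles. On a good triangle $\Phi_Z=\Phi_{Z_T}$, and equality holds if all triangles are good. The numbers $\delta$ and $\eta$ can be taken rational and arbitrarily small.*

*Proof.* If there are no cities, then $\Phi_Z\ge1-\eta$ and the claim is clear. Otherwise let $d(x)$ be the distance to the nearest city, and put $\Phi_0=\min(d^2,1)$.

*Step 1: an identity.* A *flag* of a triangle is a side together with one of its endpoints. Give it the value $F(h,\psi)$, where $2h$ is the length of the side and $\pi/2-\psi$ is the opposite angle. The six angles $\psi$ of a triangle add up to $\pi$, and $6c_0+\pi/6=a_0/2$.

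Flags occur in pairs, one on each side of an edge, and $\psi+\psi'\ge0$ by the Delaunay property. The two signed right triangles of a pair form the cone from the city over a Voronoi edge. These cones tile the plane. Hence the sum of $F$ over all flags equals $a_0/2$ per triangle plus $\int_{\mathbb T}(\Phi_0-5/6)$.

A good triangle $T$ is acute, and so is tiled by its own six right triangles. For small $\delta$, every other city is at distance at least $1.4$ from $T$, while $d\le1.1$ on $T$. Subtracting the good triangles, we find that the sum of $F$ over the flags of bad triangles is

$$S=\frac{a_0}2n_B+\int_B\Big(\Phi_0-\frac56\Big).$$

*Step 2: $S\ge c(n_B+|B|)$.* By Lemma 2.1, a pair containing a flag with $\psi<0$ has sum at least some $c_1>0$. Choose $\delta$ so small that the flags of regular triangles satisfy $\psi>0$ and $F\le c_1/2$. Then every pair makes a non-negative contribution to $S$, whether none, one or both of its flags belong to bad triangles.

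An irregular triangle has a side whose length is not within $\delta$ of $\sqrt3$. Both triangles on that side are bad, so a pair on it contributes at least some $c(\delta)>0$. At most six regular triangles meet at a vertex, so $n_B$ is at most $19$ times the number of irregular triangles. Thus $S\ge cn_B$.

The nearest city to almost every point of $B$ is a vertex of a bad triangle. Therefore $\int_B(1-\Phi_0)\le3n_B\cdot\pi/2$, and $S\ge|B|/6-Cn_B$. A convex combination of the two bounds proves the claim.

*Step 3: the true energy.* Suppose that a minor site $z$ attains $\Phi_Z$ at a point $x$ of a good triangle $T$. Then $|x-z|^2+1-\eta\le d(x)^2+\eta$. For small $\delta$ and $\eta$ this forces $x$ and $z$ to be near the circumcentre of $T$, and so $z\in Z_T$. Other cities are too far away to matter. Hence $\Phi_Z=\Phi_{Z_T}$ on $T$.

On $B$ we have $\Phi_Z\ge\Phi_0-\eta$. There are twice as many triangles as cities. All but at most $3n_B$ cities belong to exactly six triangles, all of them good. Consequently

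$$\mathcal E(Z)-\frac56|\mathbb T|\ge\sum_{T\text{ good}}W(Z_T)+S-C\eta(n_B+|B|)+{\sum}'a_z,$$

with equality if there are no bad triangles. Now take $\eta$ small. ∎

## 3 A hierarchy of facilities

In this section we solve the *triangle problem* for a catalogue with four types. This is the problem of minimizing (2.2) over all regular triangles $T$ and all typed sets $Z_T$. We allow minor sites to coincide. Since fixed costs are positive, sublevel sets of $W$ are compact modulo isometries.

### 3.1 Inserting a site at a peak

A *peak* is an interior point $o$ of $T$ at which exactly three sites $z_1,z_2,z_3$ attain $\Phi$, and which lies in the interior of their convex hull. Its *height* is $H=\Phi(o)$. Near a peak,

$$\Phi(o+\xi)=H+|\xi|^2-2\max_k(z_k-o)\cdot\xi.\tag{3.1}$$

Let $\zeta$ denote the positions and marginal costs of the three sites. For $y$ near $o$, define the triangle

$$K(y)=\{\xi:2(z_k-y)\cdot\xi\le1,\ k=1,2,3\}.$$

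Insert a site at $y=o+O(s)$ with marginal cost $b=H-s$. We call the small number $s>0$ its *depth*. At $o+\xi$ it lowers $\Phi$ by the positive part of $s-|y-o|^2-2\max_k(z_k-y)\cdot\xi$. So its cell is

$$o+(s-|y-o|^2)K(y),\tag{3.2}$$

and $\int\Phi$ decreases by

$$g(y)=\tfrac13(s-|y-o|^2)^3|K(y)|.$$

The Hessian of $g$ is $-2s^2|K(o)|\,\mathrm{Id}+O(s^3)$. Substituting $y=o+sp$ and applying the implicit function theorem, we see that the maximizer is $o+s\,p(s,\zeta)$, where $p$ is smooth up to $s=0$. The maximizer is the centroid of the new cell, so $p(0,\zeta)$ is the centroid of $K(o)$.

The maximal gain $\Gamma(s,\zeta)$ is $s^3$ times a smooth function. The area of the new cell, and the height of any one of its vertices, have the form

$$m=\partial_s\Gamma=s^2M(s,\zeta),\qquad H'=b+s^2N(s,\zeta).\tag{3.3}$$

Here $M$ and $N$ are smooth and positive, and $M(0,\zeta)=|K(o)|$. The number $N(0,\zeta)$ is the squared distance from the centroid of $K(o)$ to the corresponding vertex.

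### 3.2 Stable catalogues

Let $W^H$ be the energy obtained from (2.2) by replacing $\Phi$ with $\min(\Phi,H)$. Call a catalogue with one city type *stable* if, for some $H$, the following hold.

- $W^H$ has a unique minimizer up to isometry, and it has the symmetries of an equilateral triangle.
- The power function of this minimizer has maximum $H$ on $T$, attained only at peaks.
- Near the minimizer, $W$ is smooth in the positions and marginal costs. Its Hessian in the positions, modulo isometries, is positive definite.

Since $W\ge W^H$, this configuration is also the unique minimizer of $W$.

**Lemma 3.1.** *The catalogue $\{(a_0,0)\}$ is stable with $H=1$. Its minimizer is the equilateral triangle of side $\sqrt3$, which has $W=0$.*

*Proof.* The energy $W^1$ is the sum of $F$ over the six flags, so uniqueness follows from Lemma 2.1. In terms of the circumradius $R$ and the angles $\vartheta_j$,

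$$W=\frac{a_0}2+\sum_j\Big\{\frac{R^4}{24}(4\sin2\vartheta_j-\sin4\vartheta_j)-\frac{5R^2}{12}\sin2\vartheta_j\Big\}.$$

To second order this equals $\frac{5\sqrt3}{16}(R^2-1)^2+\frac{\sqrt3}{12}\sum_j(\vartheta_j-\pi/3)^2$. ∎

**Lemma 3.2 (Adding a rank).** *Let $\mathcal C$ be stable, and suppose that the highest peaks of its minimizer form one orbit under the symmetries. Let $I$ be the second moment of $K(o)$ about its centroid, at one such peak. For small $s>0$, adding the minor type $(2Is^4,H-s)$ gives a stable catalogue.*

*The new minimizer has exactly one new site at each highest peak, and the old sites move by $O(s^2)$. The new highest peaks are the vertices of the new cells that are farthest from their generators.*

*Proof.* Put $b=H-s$ and $K=K(o)$. Let $\varrho$ be the largest distance from the centroid of $K$ to a vertex. Let $q$ denote the old positions modulo isometries, and let $q_*$ be the old minimizer.

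*Step 1: a candidate.* Insert one site $y_o$ at each highest peak. For $|q-q_*|\le cs$, minimizing over the new sites gives, up to a constant,

$$W(q)-\sum_o\Gamma\big(H_o(q)-b,\zeta_o(q)\big).$$

The sum has gradient $O(s^2)$ and Hessian $O(s)$. So there is a unique minimizer $q_s=q_*+O(s^2)$, and it is symmetric. Together with the optimal new sites, it is our candidate.

The optimal $y_o$ is uniformly Lipschitz in $q$, and $g$ has Hessian at most $-cs^2\mathrm{Id}$. Hence a configuration at distance $d\le cs$ from the candidate has excess energy

$$W_{\rm new}-W_{\rm new}(\text{candidate})\ge cs^2d^2.\tag{3.4}$$

In particular, the Hessian at the candidate is positive definite.

By (3.1), the old power function increases along segments directed towards $o$. So the maximum $H'$ of the new power function is attained exactly at the farthest vertices of the new cells, and $H'=b+s^2(\varrho^2+o(1))$.

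At such a vertex, the power function has strictly negative derivative along all three edges. For the two sides of the new cell this holds because the vertex is farthest from the generator. For the old edge it follows from (3.1). Therefore these vertices are peaks.

*Step 2: locating the old sites.* Consider a minimizer of the new energy $W^{H'}$. Its energy is at most $W(q_*)$. It is also at least the old energy $W^H$ of its old sites, minus $s|T|$. By compactness and uniqueness, for small $s$ its old sites have the same number and types as before, and $q\to q_*$.

The new sites and the truncation at $H'$ together save at most $\int(\Phi_q-b)_+\le C(s+|q-q_*|)^3$. Since $W(q)\ge W(q_*)+c|q-q_*|^2$, we obtain $q-q_*=O(s^{3/2})$.

*Step 3: locating the new sites.* The set $\{\Phi_q>b\}$ has one component near each highest peak. After rescaling by $1/s$, this component converges to $K$. A new site affects only points within distance $O(s)$, so it serves at most one component. A minimizer has no idle sites.

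Suppose that $n$ new sites, with rescaled positions $p_1,\dots,p_n$, serve a given component. Its contribution to the energy, beyond $\int\min(\Phi_q,b)$, is

$$s^4\Big\{2In+\int_K\min\big(\varrho^2,\ \min_k|\xi-p_k|^2\big)\,d\xi+o(1)\Big\},$$

uniformly in $n$ and the $p_k$.

The moment $I$ equals $|K|/12$ times the sum of the squared distances from the centroid to the vertices. Thus $\varrho^2|K|\ge4I$. The leading term in the braces is therefore at least $4I$ for $n=0$ and for $n\ge2$. It equals $3I$ for one site at the centroid. Hence $n=1$.

For $n=1$ we must maximize $p\mapsto\int_K(\varrho^2-|\xi-p|^2)_+\,d\xi$. This is a convolution of log-concave functions, so it is log-concave by Prékopa's theorem [20]. At distance $r$ from the centroid it equals a constant minus $|K|r^2+o(r^2)$. So the centroid is its unique maximizer. We conclude that the minimizer of $W^{H'}$ lies at distance $d=o(s)$ from the candidate.

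*Step 4: removing the truncation.* Put $r=(H'-b)^{1/2}$, which is of order $s$. For the candidate, the set where the old power function exceeds $H'$ lies in the closed discs of radius $r$ about the new sites. By (3.1), for our minimizer this set lies in the discs of radius $r+Cd$ about its new sites.

So the full power function of the minimizer exceeds $H'$ only in annuli of radius $r$ and width $Cd$, and there by at most $Csd$. By the convergence in Step 3, this happens only within $o(s)$ of the farthest vertices. That region has area $o(s)\,d$. The truncation therefore saves at most $o(s^2)\,d^2$, and (3.4) gives $d=0$. ∎

### 3.3 Towns, villages and hamlets

We apply Lemma 3.2 three times, with depths $\tau$, $s$ and $s'$. Each depth is chosen small after the previous one has been fixed. The three new marginal costs are $b_1,b_2,b_3$.

The first application inserts the *town* $y$. Its cell is equilateral, with inradius $r_1$ of order $\tau$. Let $x_1,x_2,x_3$ be the cities, and let $\ell_j$ be the length of the side of $T$ opposite $x_j$. For $\{j,k,l\}=\{1,2,3\}$, let $V_j$ be the vertex of the town cell shared with $x_k$ and $x_l$. Put

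$$\varphi_j=\pi-\angle x_kV_jx_l.$$

This is the angle of $K(V_j)$ between the sides belonging to $x_k$ and $x_l$. Whenever the town cell is equilateral and centred at $y$, with $|x_k-y|=d_k$, we have

$$\varphi_j=\frac\pi3-\sum_{k\ne j}\arctan\frac{\sqrt3\,r_1}{d_k-r_1}.\tag{3.5}$$

The second application inserts a *village* at each $V_j$. The triangle $K(V_j)$ is isosceles, with apex angle $\varphi_j<\pi/3$. So its apex is strictly the farthest vertex from its centroid. For small $s$, the new highest peaks are therefore the three apexes of the village cells.

The third application inserts a *hamlet* at each apex. We call the result the *base catalogue*. Its minimizer is equilateral, of side $\ell_*$. As $\tau\to0$, the side $\ell_*$ tends to $\sqrt3$ and the minimum energy tends to $0$. For small $\tau$ the catalogue is $(\eta/2)$-admissible.

## 4 Second derivatives of the energy

In this section we study how the base minimizer responds to changes in the marginal costs.

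Increase the marginal costs of the $j$-th city, village and hamlet by $w_j$, $v_j$ and $u_j$. (From now on $w$ has this meaning.) Let $\mathcal V(w,v,u)$ be the minimum of $W$ over positions near the base minimizer. Let $\ell(w,v,u)\in\mathbb R^3$ be the optimal side lengths. Both functions are smooth near the origin and respect simultaneous permutations of the indices.

Write $\mathbb R^3_0=\{t:t_1+t_2+t_3=0\}$. A linear map of $\mathbb R^3$ that commutes with permutations acts as a scalar on $\mathbb R^3_0$ and as a scalar on the constant vectors.

**Proposition 4.1.** *Let $\tau$, $s$ and $s'$ be chosen successively small. Then there exist $\upsilon\ne0$, $\kappa\ne0$ and $k_1,k_2\in\mathbb R$ such that the following hold at the origin, with $\mathcal N=\{(t,\upsilon t):t\in\mathbb R^3_0\}$.*

*(a) $D_v\ell$ is invertible, and $D_{(v,u)}\ell$ vanishes on $\mathcal N$.*

*(b) The form $Q(v,u)=\frac12D^2_{(v,u)}\mathcal V+k_1|v|^2+k_2|u|^2$ is positive semidefinite, with kernel $\mathcal N$.*

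*(c) The mixed second derivative of $\mathcal V$ in the directions $w$ and $(t,\upsilon t)\in\mathcal N$ is $\kappa\,w\cdot t$.*

### 4.1 The town

Consider first the minimizer with only cities and a town. Its positions are $q=(\ell,y)$. Let $\mathsf A$ be the Hessian of its energy in $q$, and let $H_j(q,w)$ be the height of $V_j$. A bar will indicate that $y$ has been set to its optimal value $y(\ell,w)$.

**Lemma 4.2.** *For small $\tau$, the matrix $D_\ell\bar H$ is invertible. Moreover, there is a number $k_0$ such that the linear forms*

$$\lambda_t=\sum_jt_j\,(d\varphi_j+k_0\,dH_j),\qquad t\in\mathbb R^3,$$

*have the following properties.*

*(i) If $t\in\mathbb R^3_0$, then $\bar\lambda_t(\dot\ell,w)=\kappa_0\,t\cdot w$ for all $\dot\ell$ and $w$, with $\kappa_0\ne0$.*

*(ii) Restrict $\lambda_t$ to $w=0$. The quadratic form $t\mapsto\frac12\mathsf A^{-1}(\lambda_t,\lambda_t)$ equals $R_0|t|^2$ on $\mathbb R^3_0$ and $R_1|t|^2$ on constant vectors, with $R_0>R_1$.*

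*Proof.* At $w=0$ the depth of the town is $\tilde\tau=R^2-b_1$, where $R$ is the circumradius. At the minimizer $\tilde\tau=\tau+O(\tau^2)$. The differential $d\tilde\tau$ vanishes on $\mathbb R^3_0$ and is of order one on constants. By (3.3),

$$\bar H_j=b_1+\tilde\tau^2N_j(\tilde\tau,\ell).$$

The triangle $K(o)$ has angles $\pi-2\vartheta_j$. So a non-zero variation $\dot\ell\in\mathbb R^3_0$ changes its shape to first order. It therefore changes its squared medians, which are $\frac94N_j(0,\ell)$. Hence the eigenvalues of $D_\ell\bar H$ are of exact order $\tau^2$ on $\mathbb R^3_0$ and of exact order $\tau$ on constants.

The angle $\bar\varphi_j$ is a smooth function of $(\tilde\tau,\ell)$, equal to $\pi-2\vartheta_j$ when $\tilde\tau=0$. So $D_\ell\bar\varphi$ is bounded, and its eigenvalue on $\mathbb R^3_0$ is bounded away from zero. Choose $k_0$ so that $D_\ell\bar\varphi+k_0D_\ell\bar H$ vanishes on $\mathbb R^3_0$. Then $|k_0|$ is of exact order $\tau^{-2}$.

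(i) By this choice and by symmetry, $\bar\lambda_t=\kappa_0\,t\cdot w$ for some $\kappa_0$. To see that $\kappa_0\neq0$, move the cities radially with $\dot d=t\in\mathbb R^3_0$, and adjust their marginal costs so that the town cell does not change. The town remains at its centroid, which is its optimal position. The heights $H_j$ do not change. By (3.5), $\dot\varphi_j=c(t_k+t_l)=-ct_j$ with $c\ne0$. On this variation $\bar\lambda_t=-c|t|^2$, so $\kappa_0\ne0$.

(ii) By (3.2), $\partial_yV_j=O(\tau)$. Hence $\partial_y\varphi_j=O(\tau)$. Since $H_j=b_1+|V_j-y|^2$, we also have $\partial_yH_j=-2(V_j-y)+O(\tau^2)$.

For $t\in\mathbb R^3_0$ it follows that $|\partial_y\lambda_t|\ge c\tau^{-1}|t|$. The $y$-block of $\mathsf A$ is of order $\tau^2$, so $R_0\ge c\tau^{-4}$.

For constant $t$, symmetry gives $\partial_y\lambda_t=0$, and $|\partial_\ell\bar\lambda_t|\le C\tau^{-1}|t|$. After $y$ is eliminated, the Hessian in $\ell$ tends to that of Lemma 3.1. So $R_1\le C\tau^{-2}$. ∎

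### 4.2 Proof of Proposition 4.1

*Step 1: the conditions are open.* The proposition concerns only the second-order Taylor form of $W$ in the positions and marginal costs. It is unaffected by rescaling $u$, or by adding multiples of $|v|^2$ and $|u|^2$. We say that we work *modulo squares*.

By symmetry,

$$\tfrac12D^2_{(v,u)}\mathcal V=\sum_jQ_0(v_j,u_j)+Q_1\Big(\sum_jv_j,\sum_ju_j\Big),$$

where $Q_0$ and $Q_1$ are binary quadratic forms. On $\mathbb R^3_0\times\mathbb R^3_0$ the map $D\ell$ is $l_1v+l_2u$ for two scalars $l_1,l_2$. Property (a) says that $D_v\ell$ is invertible, $l_2\ne0$, and $\upsilon=-l_1/l_2$.

Modulo squares, $Q_0=\gamma(u-\upsilon v)^2$ for a unique $\gamma$. This determines $k_1$ and $k_2$. Property (b) then holds provided that

$$\gamma>0,\qquad\gamma(u-\upsilon v)^2+3Q_1(v,u)\ \text{ is positive definite}.\tag{4.1}$$

By symmetry, (c) holds for some $\kappa$, and we need $\kappa\ne0$. All these conditions persist under small symmetric perturbations of the Taylor form.

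*Step 2: the limit $s'\to0$.* Let $W_2$ be the energy without hamlets. Let $H'_j$ be the height of the apex of the $j$-th village cell. Minimizing over the positions of the hamlets gives, up to a constant,

$$W_2-\sum_j\Gamma(H_j'-b_3-u_j,\zeta'_j).$$

By (3.3), the second derivatives of the sum are $O(s')$. The terms of the Taylor form that are linear in $u_j$ are $u_j\,dm_j'$, where $m_j'$ is the area of the hamlet cell. Moreover $dm'_j=c''s'(dH'_j+o(1))$ for a constant $c''>0$.

Put $\mu=-c''s'u$. As $s'\to0$, the Taylor form converges modulo squares to

$$\tfrac12D^2W_2-\sum_j\mu_j\,dH_j'.\tag{4.2}$$

By Step 1, it suffices to check the conditions for (4.2), with $\mu$ in place of $u$.

*Step 3: the limit $s\to0$.* Minimize (4.2) over the displacements of the villages. The $j$-th village has depth $s_j=H_j-b_2-v_j$. By (3.3), its area is $m_j=s_j^2M_j$ and its apex has height $H_j'=b_2+v_j+s_j^2N_j$. Modulo squares we obtain

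$$\tfrac12\mathsf A_s(\dot q,w)+\sum_j(v_j\,dm_j-\mu_j\,dH'_j)(\dot q,w)-(1+O(s))\,v\cdot\mu.\tag{4.3}$$

Here $d$ is the differential in $(q,w)$. The form $\mathsf A_s$ converges to the Hessian in $(q,w)$ of the energy in §4.1.

Let $\tilde s=s+O(s^2)$, $M$ and $N$ be the common values of $s_j$, $M_j$ and $N_j$ at the symmetric minimizer. Introduce the coordinates

$$\alpha_j=2\tilde s(Mv_j-N\mu_j),\qquad\beta_j=-\tilde s^2N\mu_j.$$

Since $H'_j-b_2-v_j=(N_j/M_j)m_j$, the $j$-th summand in (4.3) equals

$$\alpha_j\frac{dm_j}{2\tilde sM}+\beta_j\,d\log\frac{N_j}{M_j}.$$

The coefficient of $\alpha_j$ tends to $dH_j$.

At depth zero, $N_j/M_j$ depends only on the shape of $K(V_j)$, and is invariant under reflection. On isosceles triangles it equals $\frac49\cot(\varphi_j/2)$. So the coefficient of $\beta_j$ tends to $c\,dH_j+c'\,d\varphi_j$, where $c'=-1/\sin\varphi_j\ne0$. The first term comes from the dependence on the depth.

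Thus, in the coordinates $(\alpha,\beta)$, the first two terms of (4.3) converge. In the limit, $D_\alpha\ell$ is invertible because $D_\ell\bar H$ is. For $(\alpha,\beta)=(\alpha_*t,t)$ with $\alpha_*=c'k_0-c$, the limiting coupling is $c'\lambda_t$. By Lemma 4.2(i), for $t\in\mathbb R^3_0$ this direction does not change $\ell$, and its mixed derivative with $w$ is $c'\kappa_0\,t\cdot w$.

Properties (a) and (c) follow for small $s$, with kernel direction $(\alpha_s,1)$ and $\alpha_s\to\alpha_*$. In the original coordinates this direction is $\mu=\upsilon v$, where

$$\upsilon=M/N+O(s)>0.$$

It remains to check (4.1). Set $w=0$ and minimize the first two terms of (4.3) over $\dot q$. The result has the form $\sum_j\tilde Q_0(\alpha_j,\beta_j)+Q_1(\sum\alpha_j,\sum\beta_j)$, where both binary forms converge as $s\to0$. By Lemma 4.2(ii),

$$3Q_1(\alpha_s,1)\to c'^2(R_0-R_1)>0.$$

The form $\tilde Q_0$ contributes only $O(s^2)$ to the coefficient of $v_j\mu_j$. That coefficient is therefore $-1+O(s)$, and $\gamma=(1+O(s))/(2\upsilon)>0$. Finally,

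$$\gamma(\mu-\upsilon v)^2\ge cs^{-2}(\alpha-\alpha_s\beta)^2.$$

The right-hand side dominates the bounded form $Q_1$ away from the direction $(\alpha_s,1)$, and $Q_1$ is uniformly positive near that direction. This proves (4.1) for small $s$. ∎

The base catalogue is now fixed, with $\tau$ small enough that $|\ell_*-\sqrt3|<\delta/2$ and $|\mathcal V(0)|<\eta/8$. It does not depend on the tile set.

## 5 Encoding the tiles

In this section we split the base types so that the minimizers of the triangle problem behave like the given Wang tiles.

### 5.1 Model triangles

Identify $\mathbb Z^2$ with the triangular lattice of unit side, whose edges are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. A *label* is a pair consisting of a tile and a residue in $(\mathbb Z/3)^2$. A tiling $\sigma$ gives the point $z$ the label

$$\mathsf a(z)=\big(\sigma(\lfloor z/3\rfloor),\ z\bmod3\big).$$

The *colour* of a label is $z_1+z_2\bmod3$, written as $1$, $2$ or $3$. Every lattice triangle has one vertex of each colour.

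A *face* is a set of three labels that can be placed on a lattice triangle, with the correct residues, subject to the following rule. Along the horizontal edge and along the vertical edge, the two tiles must be equal if the endpoints lie in the same $3\times3$ block, and must match if they lie in different blocks. A labelling with the correct residues comes from a tiling if and only if every triangle carries a face.

For two labels $\mathsf a,\mathsf b$ in a face, the residues determine the unit vector $n_{\mathsf{ab}}$ from $\mathsf a$ to $\mathsf b$.

Choose a vector $\xi_{\mathsf a}$ for each label, with $|\xi_{\mathsf a}|\le\delta/4$. The *model triangle* $T^\theta$ of a face $\theta$ is obtained by moving each vertex $z$, with label $\mathsf a$, to $\ell_*z+\xi_{\mathsf a}$. It is regular. We need two conditions.

- **(R1)** The lengths $|\ell_*n_{\mathsf{ab}}+\xi_{\mathsf b}-\xi_{\mathsf a}|$ are distinct for distinct pairs $\{\mathsf a,\mathsf b\}$ that occur in faces.
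- **(R2)** Suppose that $\{\mathsf a,\mathsf b_i,\mathsf b_{i+1}\}$, $i\in\mathbb Z/6$, are faces whose model angles at $\mathsf a$ add up to $2\pi$. Then the vectors $n_{\mathsf{ab}_i}$ turn in the same sense at every step.

**Lemma 5.1.** *For generic vectors $\hat\xi_{\mathsf a}$ and all small $\varepsilon>0$, the choice $\xi_{\mathsf a}=\varepsilon^2\hat\xi_{\mathsf a}$ satisfies (R1) and (R2).*

*Proof.* To first order, the length in (R1) changes by $\varepsilon^2n_{\mathsf{ab}}\cdot(\hat\xi_{\mathsf b}-\hat\xi_{\mathsf a})$. Distinct pairs give distinct linear forms in $\hat\xi$. This proves (R1).

For (R2), let the $i$-th step turn through $\epsilon_i\pi/3$, where $\epsilon_i=\pm1$. Let $\omega_{\mathsf b}$ be the angle through which the edge $\mathsf{ab}$ is rotated in the model. To first order it equals $\varepsilon^2\ell_*^{-1}n_{\mathsf{ab}}^\perp\cdot(\hat\xi_{\mathsf b}-\hat\xi_{\mathsf a})$. The angle sum is

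$$2\pi+\sum_i(\epsilon_{i-1}-\epsilon_i)\,\omega_{\mathsf b_i}.$$

If the signs are not all equal, then $\sum\epsilon_i=0$. The directions then lift to a closed walk in $\mathbb Z$ of range at most three. Take a label at the maximum of this walk. A label determines its direction, so every occurrence of this label is at the maximum and has coefficient $2$. The first-order term is therefore a non-zero linear form in $\hat\xi$. There are only finitely many such forms. ∎

**Lemma 5.2 (Rigidity).** *Assume (R1) and (R2). Consider an edge-to-edge triangulation of the plane with coloured vertices, in which each triangle is the image of a model triangle under a colour-preserving isometry. After an isometry, its vertices are $\ell_*z+\xi_{\mathsf a(z)}$, $z\in\mathbb Z^2$, for some tiling $\sigma$.*

*Proof.* Each triangle assigns labels to its vertices. By (R1), adjacent triangles assign the same pair of labels to their common edge. The colours ensure that they do so in the same order. So every vertex has a well-defined label.

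Exactly six triangles meet at each vertex. By (R2), they are either all direct copies or all mirror copies of their models. After an isometry, one triangle is a translate of its model. Passing across edges, we see that they all are.

The map $x\mapsto(x-\xi_{\mathsf a(x)})/\ell_*$ sends each edge to the corresponding vector $n_{\mathsf{ab}}$. After a translation, it sends each vertex to a lattice point with the correct residue. Its piecewise affine extension is a proper local homeomorphism of the plane, and hence a homeomorphism. Every lattice triangle thus carries a face. ∎

### 5.2 The catalogue

**Proposition 5.3.** *For every non-empty finite set of Wang tiles, there exist vectors $\xi_{\mathsf a}$ satisfying (R1) and (R2), and an $\eta$-admissible catalogue with three city types, such that $W\ge0$ in the triangle problem.*

*Up to isometry, equality holds for exactly one typed set $Z^\theta$ on each model triangle $T^\theta$, and in no other case. In $Z^\theta$ the vertex of colour $j$ has city type $j$.*

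*Proof.* Take $\xi_{\mathsf a}$ from Lemma 5.1, and number the vertices of each $T^\theta$ by colour. Its side lengths are $\ell^\theta_j=\ell_*+O(\varepsilon^2)$. Put $\nu=(-1,0,1)$.

For each face choose $t^\theta\in\mathbb R^3_0$ with $|t^\theta_j-\nu_j|<1/4$. For a generic choice, the numbers $t_j^\theta$ are distinct and have the following property:

> (∗) three of them, with repetition allowed, add up to zero only if they are the three entries of a single $t^\theta$.

*Marginal costs.* Put $w^*=-\varepsilon^2\nu/\kappa$ and $u^\theta=\varepsilon\upsilon t^\theta$. By Proposition 4.1(a) and the implicit function theorem, there is $v^\theta=\varepsilon t^\theta+O(\varepsilon^2)$ such that

$$\ell(w^*,v^\theta,u^\theta)=\ell^\theta.\tag{5.1}$$

City type $i$ has marginal cost $w_i^*$. The town is unchanged. For each pair $(\theta,j)$ there is a village type with marginal cost $b_2+v^\theta_j$, and a hamlet type with marginal cost $b_3+u^\theta_j$.

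*Fixed costs.* Define

$$U(w,v,u)=\mathcal V(w,v,u)-\mathcal V(0)-\nabla\mathcal V(0)\cdot(w,v,u)+k_1|v|^2+k_2|u|^2,$$

$$J_\theta=U(w^*,v^\theta,u^\theta)+\varepsilon^3.$$

By Proposition 4.1(b), $J_\theta=O(\varepsilon^3)$.

Suppose that the cities have types $i_1,i_2,i_3$, and that the village types belong to the faces $\theta_1,\theta_2,\theta_3$. We choose the fixed costs so that the minimum of $W$ over positions near the base minimizer is

$$U(w,v,u)+\frac{\varepsilon^3}2\sum_j\nu_{i_j}^2-\frac13\sum_jJ_{\theta_j}.\tag{5.2}$$

This is possible because, by symmetry, the difference between (5.2) and $\mathcal V$ is a sum of terms that each depend on the type of a single site. All the city costs are shifted by $-2\mathcal V(0)$, which only adds a constant to $W$. The remaining changes are $O(\varepsilon)$. So the catalogue is $\eta$-admissible for small $\varepsilon$.

*The minimizers.* By compactness and the uniqueness of the base minimizer, for small $\varepsilon$ every minimizer of the new triangle problem is close to it. In particular, it has one town, three villages and three hamlets. For each choice of types, the optimal positions near the base minimizer are unique. It remains to minimize (5.2) over the types.

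For any choice of types, $v=\varepsilon t+O(\varepsilon^2)$ and $u=\varepsilon\upsilon t'$, where the entries of $t$ and $t'$ are among the numbers $t^\theta_j$. Then (5.2) equals

$$\varepsilon^2Q(t,\upsilon t')+O(\varepsilon^3).$$

By Proposition 4.1(b), this is positive unless $t=t'\in\mathbb R^3_0$. In that case (∗) shows that, after renumbering the vertices, $(v,u)=(v^\theta,u^\theta)$ for a single face $\theta$.

For these villages and hamlets, Proposition 4.1(c) gives

$$U(w,v^\theta,u^\theta)=U(0,v^\theta,u^\theta)+\kappa\varepsilon\,w\cdot t^\theta+O(\varepsilon^4).$$

Hence (5.2) equals

$$\frac{\varepsilon^3}2\sum_j\big\{(\nu_{i_j}-t_j^\theta)^2-(\nu_j-t_j^\theta)^2\big\}+O(\varepsilon^4).$$

This is positive unless $i_j=j$ for all $j$. When $i_j=j$, the value of (5.2) is exactly zero by the definition of $J_\theta$, and the optimal triangle is $T^\theta$ by (5.1). ∎

## 6 Proofs of the main results

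Let $\mathcal C$ be the catalogue of Proposition 5.3. For a tiling $\sigma$, place cities at the points $\ell_*z+\xi_{\mathsf a(z)}$, and fill each triangle with the corresponding $Z^\theta$. Call the resulting typed set $Z(\sigma)$, and let $\mathcal P(\sigma)$ be its power diagram.

The model triangles are acute, so they are the Delaunay triangles of the cities. They are all good and have $W=0$.

### 6.1 The piecewise affine cost

For a periodic configuration, put

$$\Delta=E_{f_{\mathcal C}}-\tfrac56|\mathbb T|,$$

and let $Z$ be its typed set from (2.1). Propositions 2.2 and 5.3 give $\Delta\ge0$.

If $\Sigma\ne\emptyset$, we may repeat a large square of $\mathcal P(\sigma)$ periodically. This costs only a boundary term, so $e(f_{\mathcal C})=5/6$.

If $\Delta=0$, then all triangles are good and have $W=0$. By (2.1), the partition is the power diagram of $Z$. By Lemma 5.2, the configuration is congruent to some $\mathcal P(\sigma)$.

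By (R1), the positions of the cities determine their labels. So a translation that carries $\mathcal P(\sigma)$ to $\mathcal P(\sigma')$ preserves labels, including residues. It is therefore of the form $Az$, where $A$ is $3\ell_*$ times the lattice basis, and $\sigma'$ is the corresponding shift of $\sigma$. The converse is clear. This proves the last assertion of Theorem 1.1(i), and proves (ii) for $f_{\mathcal C}$.

We next make this quantitative. Given $\epsilon'>0$, call a good triangle *perfect* if $Z_T$ is within $\epsilon'$ of an isometric copy of some $Z^\theta$, with the same number and types of sites.

By compactness and the positivity of the fixed costs, a good triangle that is not perfect and has $n$ minor sites satisfies $W\ge c(\epsilon')(1+n)$. So (2.3) bounds each of the following by $C(\epsilon')\Delta$:

- the number of imperfect triangles, including the bad ones;
- the area not covered by perfect triangles;
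- the number of sites that belong to no perfect triangle.

The boundary of the perfect region consists of at most $C\Delta$ edges of bounded length. Hence, for fixed $r'$,

$$\begin{gathered}B_{r'}(x)\text{ lies in the interior of the perfect region,}\\ \text{except for a set of }x\text{ of area at most }C\Delta\text{ and for at most }C\Delta\text{ sites }x.\end{gathered}\tag{6.1}$$

Given $r$ and $\epsilon$, we can choose $r'$ and $\epsilon'$ so that, at every non-exceptional $x$, the set $Z$ is $\epsilon$-close in $B_r(x)$ to a congruent copy of some $Z(\sigma)$. Indeed, a sequence of counterexamples with $r'\to\infty$ and $\epsilon'\to0$ would have a subsequential limit that contradicts Lemma 5.2.

If $\Sigma=\emptyset$, the same argument shows that every $x$ is exceptional, for suitable $r'$ and $\epsilon'$. Then $|\mathbb T|\le C\Delta$, and so

$$\Sigma=\emptyset\quad\Longrightarrow\quad e(f_{\mathcal C})>5/6.\tag{6.2}$$

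### 6.2 Proof of Theorem 1.1

*Step 1: the cells of $\mathcal P(\sigma)$.* Each cell is determined by at most six faces, so there are finitely many shapes.

Move one site slightly, and sum $W$ over the one or six triangles that contain it. This sum is minimal at the original position. Its gradient there is $2\int_{P_i}(x_i-x)\,dx$. Hence the diagram is centroidal.

Next we claim that a cell of area $m$ and type $(a,b)$ satisfies

$$a+bm<a'+b'm\qquad\text{for every other type }(a',b').$$

City cells have area near $3\sqrt3/2$ and minor cells have area near $0$, while $a_0\approx1.08$. This settles the case in which one type is a city type and the other is minor.

Otherwise, change the type of the site to $(a',b')$. By Proposition 5.3, the sum of $W$ over its triangles becomes positive. Keeping the old partition shows that this sum is at most $(a'+b'm)-(a+bm)$. This proves the claim.

So the finite set $\mathcal M$ of cell areas contains no corner of $f_{\mathcal C}$, and the weights are $-f_{\mathcal C}'(m)$. Moreover, $\mathcal P(\sigma)$ has energy $5/6$ per unit area.

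*Step 2: smoothing.* Let $3r_0$ be the distance from $\mathcal M$ to the corners of $f_{\mathcal C}$. We claim that, in any periodic configuration, at most $C_1\Delta$ cells have area within $r_0$ of a corner.

Apply (6.1) with $r'$ large and $\epsilon'$ small. For all but $C\Delta$ generators $x_i$, the power cell of $x_i$ in $Z$ is close to a cell of some $\mathcal P(\sigma)$, and has area within $r_0$ of $\mathcal M$. If $|P_i|$ is nevertheless within $r_0$ of a corner, then $P_i$ differs from this power cell by a set of area at least $r_0$.

On that set, the integrand of (2.1) is at least $|G_i|$, where

$$G_i(x)=|x-x_i|^2+b_i-\min_{k\ne i}\big(|x-x_k|^2+b_k\big).$$

The function $G_i$ is convex, and its minimum is at most $-c$. The set $\{G_i\le0\}$ is the power cell, whose area is bounded. By convexity, there is a uniform $c'>0$ such that $\{|G_i|\le c'\}$ has area at most $r_0/2$.

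Each point lies in at most two of these symmetric differences, and the integral in (2.1) is at most $\Delta$. The claim follows.

Now mollify $f_{\mathcal C}$ at a sufficiently small scale. This gives a $C^\infty$ concave function $\tilde f$ that equals $f_{\mathcal C}$ near $0$ and outside the $r_0$-neighbourhood of the corners, and that satisfies $0\le f_{\mathcal C}-\tilde f\le1/(2C_1)$. Then

$$E_{\tilde f}-\tfrac56|\mathbb T|\ge\Delta/2.\tag{6.3}$$

The two costs have the same values and derivatives on $\mathcal M$. So all the conclusions of §6.1 and Step 1 hold for $\tilde f$.

Set $f(m)=\tilde f(m)+m$. This function is positive and increasing. The added term raises the energy per unit area of every configuration by $1$, so $e(f)=11/6$. It shifts all the weights by the same constant, which does not change the diagram. This proves (i) and (ii).

*Step 3: bounded domains.* Intersect $\mathcal P(\sigma)$ with $L\Omega$. Only $O(L)$ cells are cut, and we move their generators into the remaining pieces. The resulting configuration has energy $e(f)|L\Omega|+O(L)$.

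Conversely, take any configuration in $L\Omega$, with energy $E_f$. Complete it in the same way, using $\mathcal P(\sigma)$, to a configuration in a square of side $O(L)$. Repeat this square periodically. By (6.3),

$$0\le\Delta/2\le E_f-e(f)|L\Omega|+CL.$$

This proves the estimate for the infimum. For a configuration with energy within $D$ of the infimum, it gives $\Delta\le C(L+D)$. Apply (6.1) and discard a neighbourhood of $\partial(L\Omega)$ of fixed width. This proves (iii). ∎

### 6.3 Proof of Theorem 1.3

We first show that a suitable catalogue can be computed from $\mathcal W$. The rational numbers $\delta$ and $\eta$ do not depend on $\mathcal W$. Neither does the base catalogue. So there is a rational $a_{\min}>0$, independent of $\mathcal W$, such that all fixed costs in Proposition 5.3 can be taken to be at least $a_{\min}$. This gives a fixed bound on the number of sites in any typed set $Z_T$ with $W\le0$.

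Regard the coefficients of the catalogue, the number $\ell_*$, the vectors $\xi_{\mathsf a}$, and the positions in the sets $Z^\theta$ as unknowns. For a bounded number of sites, $W$ is a semialgebraic function, being an integral of quadratic polynomials over polygons. Consequently, the following requirements form a first-order formula over the reals, which can be written down from $\mathcal W$:

- the catalogue is $\eta$-admissible, with fixed costs at least $a_{\min}$;
- $|\ell_*-\sqrt3|\le\delta/2$ and $|\xi_{\mathsf a}|\le\delta/4$;
- conditions (R1) and (R2) hold;
- the conclusion of Proposition 5.3 holds.

This formula has a solution. By effective quantifier elimination for real closed fields [3], a solution with algebraic coordinates can be computed. The arguments of §6.1 use only these requirements.

Put $f(m)=f_{\mathcal C}(m)+m$. This is a minimum of affine functions with positive algebraic coefficients. By §6.1 and (6.2), we have $e(f)=11/6$ if and only if $\mathcal W$ tiles the plane. Berger [4] proved that no algorithm decides the latter.

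Finally, apply the construction to the union of $\mathcal W$ with a fixed aperiodic tile set whose side colours are disjoint from those of $\mathcal W$. This union always tiles the plane, and it does so periodically if and only if $\mathcal W$ does. By §6.1, the infimum $e(f)$ is attained by a periodic configuration if and only if $\mathcal W$ has a periodic tiling. Gurevich and Koryakov [14] proved that no algorithm decides this either. ∎
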